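\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\title{Qualitative Robustness of Posteriors\\ in Mean, in Law and in Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The effect of perturbing a prior can be measured by comparing the sampling distributions of the two posteriors, or by comparing the two posteriors on the same data. Can the first comparison show agreement while the second does not? We prove that for compact continuous identifiable models with square integrable log-likelihood it cannot. Closeness of the {\em mean} posteriors already forces closeness in probability, uniformly over all priors and all sample sizes, whether or not the model is well specified. Qualitative robustness in mean, in law and in probability are therefore the same property. For Gaussian observations the modulus is H\"older, up to a logarithm, with the optimal exponent $1/4$. The equivalence fails without compactness, and it fails if the second moment is replaced by any lower one.
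\end{abstract}

\section{Introduction and motivations}

A statistician who replaces a prior by a numerical approximation has one data set, and wants the two posteriors computed from it to be close. Qualitative robustness in the sense of Hampel \cite{Hampel} and Cuevas \cite{Cuevas} promises something else, namely that sampling distributions are close. For general estimators this is much weaker: under a symmetric continuous distribution, the sign of the sample mean and its negative have the same law and never agree. Does Bayes' rule leave room for such behavior? Can two priors produce nearly the same distribution of posteriors, and yet reach different conclusions from most samples?

Both comparisons appear in the work of Owhadi and Scovel \cite{OS}. They define robustness with respect to the prior through the Ky Fan distance $\alpha_\mu$ between posteriors, but prove their non-robustness theorems for the Prokhorov distance $\acute\alpha_\mu$ between the laws of the posteriors, and conclude from $\acute\alpha_\mu\le\alpha_\mu$. We ask whether this inequality can be reversed. For a consistent posterior and large samples it can, since the limit is not random \cite[Sec.~7]{OS}. However, the perturbations studied in \cite{OS} destroy consistency. Posteriors can remain random when the prior has a hole around the true parameter, when the model is misspecified \cite{Berk}, and when the prior is discretized on a scale that depends on the sample size $n$.

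We prove the following. (1) For compact continuous identifiable models with square integrable log-likelihood, the inequality can be reversed with a modulus that depends neither on the priors nor on $n$. It is not even necessary to know the law of the posterior $\pi_n$; its mean $\E_\mu\pi_n$ is enough. (2) Consequently the definition of qualitative robustness in \cite{OS}, including its clause on the data generating distribution, is equivalent to a condition on mean posteriors alone. (3) For Gaussian observations the modulus is $t^{1/4}$ up to a logarithm, and the exponent is optimal in every dimension $d\ge2$. (4) Neither compactness nor the second moment can be dropped.

The closest earlier results belong to optimal transport. The joint law of the data and of a draw from the posterior has the product form that characterizes entropic optimal couplings \cite{Csiszar}, and its marginals are $\mu^n$ and $\E_\mu\pi_n$. For {\em fixed} $n$, statement (1) is therefore a stability property of a known kind, see Ghosal, Nutz and Bernton \cite{GNB}, Eckstein and Nutz \cite{EN} and Chiarini et al.~\cite{CCGT}. The issue is uniformity in $n$. In the Gaussian model the regularization parameter is $\eps=n^{-1/2}$, and for general bounded marginals the best Lipschitz constant for the conditional mean is of order $1/\eps$, by Divol, Niles-Weed and Pooladian \cite{DNP}. At the other extreme, $n=\infty$ in the Gaussian model, one finds the uniqueness theorem of Brenier \cite{Brenier} and McCann \cite{McCann}. It was made quantitative by Delalande and M\'erigot \cite{DM}, among others, and the sharp $L^2$--$W_2$ exponent $1/3$ was found recently \cite{OpenAI,Ruan,WW}. For finitely many alternatives, the underlying principle is known in discrete choice theory through Hotz and Miller \cite{HM}.

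These results do not cover (1) or (3). In (1) the data may be discrete, the model may be nonlinear and nonparametric, and the log-likelihood process need not satisfy a functional central limit theorem. In (3) the whole posterior is controlled at every $n$, and the extremal example occurs at an intermediate sample size.

\section{Three Notions of Qualitative Robustness}

We follow the notation of \cite{OS}. Let $(\Theta,d_\Theta)$ and $X$ be Borel subsets of Polish spaces. We write $\M(\Theta)$ for the Borel probability measures on $\Theta$ with the Prokhorov metric $d_{Pr}$, and $\M^2(\Theta)=\M(\M(\Theta))$ with its Prokhorov metric $d_{Pr^2}$. Total variation is $d_{tv}$, and $W_2$ is the quadratic Wasserstein distance.

The model $P:\Theta\to\M(X)$ is dominated, with positive densities $p(x|\theta)$ that are measurable in $x$ and continuous in $\theta$. Fix $\theta_0\in\Theta$ and put $\ell_\theta(x):=\log\bigl(p(x|\theta)/p(x|\theta_0)\bigr)$. The posterior of a prior $\pi$ is
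\[
\pi_n(d\theta)\propto\exp\Bigl(\sum_{i=1}^n\ell_\theta(x_i)\Bigr)\pi(d\theta).
\]
When the $x_i$ are i.i.d.\ with law $\mu$, we denote its law by $\pi_*\mu^n\in\M^2(\Theta)$. The {\em mean posterior} $\E_\mu\pi_n\in\M(\Theta)$ is the measure $A\mapsto\E_\mu[\pi_n(A)]$. For two priors $\pi,\acute\pi$ define
\begin{align*}
\alpha_\mu(\pi_n,\acute\pi_n)&:=\inf\bigl\{t\ge0:\ \mu^n\bigl(d_{Pr}(\pi_n,\acute\pi_n)>t\bigr)\le t\bigr\},\\
\acute\alpha_\mu(\pi_n,\acute\pi_n)&:=d_{Pr^2}(\pi_*\mu^n,\acute\pi_*\mu^n),\\
\beta_\mu(\pi_n,\acute\pi_n)&:=d_{Pr}(\E_\mu\pi_n,\E_\mu\acute\pi_n).
\end{align*}
If the laws of two random measures $\nu,\acute\nu$ are at distance less than $t$, Strassen's theorem \cite[Sec.~11.6]{Dudley} couples them so that $d_{Pr}(\nu,\acute\nu)<t$ outside an event of probability $t$. Then $\E\nu(A)\le\E\acute\nu(A^t)+2t$ for all $A$, where $A^t$ is the $t$-neighborhood of $A$. Thus taking the mean is $2$-Lipschitz on $\M^2(\Theta)$, and together with \cite[Thm.~11.3.5]{Dudley} this gives
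\begin{equation}\label{eq_easy}
\tfrac12\beta_\mu\le\acute\alpha_\mu\le\alpha_\mu .
\end{equation}

\begin{defn}\label{def_qr}
Fix pseudometrics on $\M(\Theta)$ and $\M(X)$, and an admissible set $\mathcal Z\subset(\M(\Theta)\times\M(X))^2$. The inference is qualitatively robust {\em in probability} with respect to $\mathcal Z$ if for each $t>0$ there is $\delta>0$ with the following property. Whenever $((\pi,\mu),(\acute\pi,\acute\mu))\in\mathcal Z$, with $\acute\pi$ within $\delta$ of $\pi$ and $\acute\mu$ within $\delta$ of $\mu$, we have for large enough $n$
\begin{equation}\label{eq_qr}
d_{Pr^2}(\acute\pi_*\mu^n,\acute\pi_*\acute\mu^n)<t,\qquad\alpha_\mu(\pi_n,\acute\pi_n)<t .
\end{equation}
It is qualitatively robust {\em in law} if this holds with $\acute\alpha_\mu$ in place of $\alpha_\mu$. It is qualitatively robust {\em in mean} if this holds with \eqref{eq_qr} replaced by
\[
d_{Pr}(\E_\mu\acute\pi_n,\E_{\acute\mu}\acute\pi_n)<t,\qquad\beta_\mu(\pi_n,\acute\pi_n)<t .
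\]
\end{defn}

The first notion is \cite[Def.~2.1]{OS} with the Ky Fan metric, and the second is the one used in the proofs there. Our hypotheses are as follows. When $\Theta$ is compact we regard $\ell$ as a measurable map from $X$ to the separable Banach space $C(\Theta)$.

\begin{defn}\label{def_reg}
Let $\Theta$ be compact. A set $\mathcal P\subset\M(X)$ is {\em regular} if
\begin{enumerate}
\item[(i)] the set of laws $\{\ell_*\mu:\mu\in\mathcal P\}$ is weakly compact, and $\|\ell\|_\infty^2$ is uniformly integrable over $\mu\in\mathcal P$;
\item[(ii)] for $\mu\in\mathcal P$ and $\theta\ne\theta'$, the function $\ell_\theta-\ell_{\theta'}$ is not $\mu$-a.s.\ constant.
\end{enumerate}
\end{defn}

For a single $\mu$, condition (i) only says that $\int\|\ell\|_\infty^2\,d\mu<\infty$. Condition (ii) holds if $P$ is injective and $P_{\theta_0}\ll\mu$. By Scheff\'e's lemma, the model class of an injective model is regular as soon as the uniform integrability holds. For a nonparametric example, let $\Theta$ be a set of positive continuous densities on $[0,1]^d$ that is compact in the uniform norm, with arbitrarily large covering numbers. Then every weakly compact set of fully supported distributions is regular.

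\section{The Stability Theorem for Brenier Potentials}

Apart from textbook facts, we use one external result. It is the Gaussian case of a theorem of Ruan \cite{Ruan} on strongly log-concave sources; see also Letrouit and Manole \cite[Thm.~1.1]{LM}. Throughout, $\gamma$ denotes the standard Gaussian measure on a Euclidean space.

\begin{thm}\label{thm_pot}
For every $m$ and all convex Lipschitz functions $\phi,\acute\phi$ on $\R^m$,
\[
\Var_\gamma(\phi-\acute\phi)^{1/2}\le W_2\bigl((\nabla\phi)_*\gamma,(\nabla\acute\phi)_*\gamma\bigr).
\]
\end{thm}

It is essential for us that the constant does not depend on $m$. The corresponding estimate for the gradients does depend on the dimension \cite{WW}, and we will use the compactness of $\Theta$ to get around this.

\section{Main Results}

Our main theorem reverses \eqref{eq_easy}. It assumes nothing about the priors, which in particular may depend on $n$ and need not have Kullback--Leibler support anywhere.

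\begin{thm}\label{thm_main}
Let $\Theta$ be compact and $\mathcal P$ regular.
\begin{enumerate}
\item[(a)] There is a nondecreasing function $\omega$, with $\omega(t)\to0$ as $t\to0$, such that
\[
\alpha_\mu(\pi_n,\acute\pi_n)\le\omega\bigl(\beta_\mu(\pi_n,\acute\pi_n)\bigr)
\]
for all $n\ge1$, all $\mu\in\mathcal P$ and all $\pi,\acute\pi\in\M(\Theta)$.
\item[(b)] As $n\to\infty$,
\[
\sup_{\mu\in\mathcal P}\ \sup_{\pi\in\M(\Theta)}\ \E_\mu\iint d_\Theta(\theta,\theta')\,\pi_n(d\theta)\,\pi_n(d\theta')\to0 .
\]
\end{enumerate}
\end{thm}

Part (b) says that every posterior is close to a random Dirac mass, whether or not it converges. For finitely many competing models this overconfidence is known \cite{Berk,YZ,HuM}.

\begin{cor}\label{cor_main}
Let $\Theta$ be compact, and suppose that all data generating distributions occurring in $\mathcal Z$ lie in a regular set. Then, whatever the perturbation pseudometrics, qualitative robustness with respect to $\mathcal Z$ in mean, in law and in probability are equivalent.
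\end{cor}

For Gaussian observations we can identify the modulus.

\begin{thm}\label{thm_rate}
Let $\Theta\subset\R^d$ be compact, $P_\theta=\mathcal N(\theta,\Id)$, and $\mu=\mathcal N(\theta^*,\Id)$ with $\theta^*\in\R^d$.
\begin{enumerate}
\item[(a)] There is $C$, depending only on $d$ and the diameter of $\Theta$, such that for all $n$ and all priors, with $\beta:=\beta_\mu(\pi_n,\acute\pi_n)$,
\[
\alpha_\mu(\pi_n,\acute\pi_n)\le C\,\beta^{1/4}\log^{3/2}(e/\beta).
\]
The right side is read as $0$ when $\beta=0$.
\item[(b)] Let $d\ge2$, $\Theta=[-1,1]^d$ and $\theta^*=0$. There is $c>0$ such that for each large integer $K$ there are priors for which, at $n=K^6$,
\[
\acute\alpha_\mu(\pi_n,\acute\pi_n)\le2K^{-4},\qquad\alpha_\mu(\pi_n,\acute\pi_n)\ge cK^{-1}.
\]
Hence the exponent $1/4$ cannot be increased, even if $\beta_\mu$ is replaced by $\acute\alpha_\mu$.
\end{enumerate}
\end{thm}

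\begin{rmk}
Replacing $\Theta$ by $G(\Theta)$, part (a) extends to inverse problems $P_\theta=\mathcal N(G(\theta),\Id)$ with a bi-Lipschitz forward map $G$, with a constant that also depends on $G$. We do not know whether a logarithm is needed. For general models, $\omega$ comes from a compactness argument and is not explicit.
\end{rmk}

Finally, the equivalence fails when compactness or the second moment is removed.

\begin{thm}\label{thm_fail}
Let $P_\theta=\mathcal N(\theta,\Id)$, and consider either
\begin{enumerate}
\item[(a)] $\Theta=\R^3$ and $\mu=P_0$; or
\item[(b)] $\Theta=[-1,1]^2$ and, for a given $p<2$, a suitable $\mu$ that satisfies Definition \ref{def_reg}(ii) and $\int\|\ell\|_\infty^p\,d\mu<\infty$.
\end{enumerate}
Then there are finitely supported priors $\pi^K,\acute\pi^K$ such that, as $K\to\infty$,
\[
d_{Pr}(\pi^K,\acute\pi^K)\to0,\qquad\sup_n\acute\alpha_\mu(\pi^K_n,\acute\pi^K_n)\to0,\qquad\liminf_{n\to\infty}\alpha_\mu(\pi^K_n,\acute\pi^K_n)\to1 .
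\]
With respect to the pairs $((\pi^K,\mu),(\acute\pi^K,\mu))$ and the Prokhorov metric on priors, the inference is qualitatively robust in law but not in probability.
\end{thm}

\section{Mechanisms linking and separating the notions}\label{sec_mech}

The mechanism that links the three notions is convexity. The logarithm of the evidence is a convex function of the log-likelihood, and the posterior is its gradient. Although it depends on the whole sample, we will show that on the scale $\sqrt n$ it is nearly a convex function of finitely many cell counts, whatever the prior. The counts are asymptotically Gaussian. A draw from the posterior is therefore nearly the gradient of a convex function at a Gaussian point, and such a gradient is determined by its law. That law is the mean posterior.

The mechanism that separates the notions is reflection. In the Gaussian model, let $\mathcal R$ change the sign of one coordinate, and suppose that $\mathcal R$ preserves $\mu$ and $\Theta$. Let $\pi$ be supported within distance $\delta$ of the hyperplane fixed by $\mathcal R$, and put $\acute\pi:=\mathcal R_*\pi$. The posterior of $\acute\pi$ given the reflected data is $\mathcal R_*\pi_n$. So $\acute\pi_n$ has the same law as $\mathcal R_*\pi_n$, which is within $2\delta$ of $\pi_n$. Hence
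\begin{equation}\label{eq_mirror}
d_{Pr}(\pi,\acute\pi)\le2\delta,\qquad\acute\alpha_\mu(\pi_n,\acute\pi_n)\le2\delta\quad\text{for all }n .
\end{equation}
On the same data, however, the two priors break every near tie between atoms on opposite sides of the hyperplane in opposite ways. Our examples place many atoms on a zigzag to make such ties frequent. They are many-atom relatives of the tilted examples in \cite[Rmk.~3.4]{DNP} and \cite{OpenAI}.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm_main}}

Consider sequences $\mu_k\in\mathcal P$, $n_k$, $\pi^k$ and $\acute\pi^k$ with $\beta_{\mu_k}(\pi^k_{n_k},\acute\pi^k_{n_k})\to0$. Given the data, let $\vartheta_k$ and $\acute\vartheta_k$ be independent draws from the two posteriors. We show that, along a subsequence, the Ky Fan distance tends to $0$ if $n_k$ is constant, and
\begin{equation}\label{eq_goal}
\E\,d_\Theta(\vartheta_k,\acute\vartheta_k)\to0
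\end{equation}
if $n_k\to\infty$. Since $d_{Pr}(\nu,\acute\nu)^2\le\iint d_\Theta\,d\nu\,d\acute\nu$, the Ky Fan distance then tends to $0$ in the second case as well. This proves (a), with $\omega(t)$ the supremum of $\alpha_\mu$ subject to $\beta_\mu\le t$. The choice $\acute\pi^k=\pi^k$ proves (b).

Along a subsequence, $\ell_*\mu_k\to\ell_*\mu$ for some $\mu\in\mathcal P$. By Skorokhod's representation, there are $C(\Theta)$-valued random variables $\ell^k$ and $\ell$ with these laws, on one probability space $(\Omega,Q)$, such that $\ell^k\to\ell$ almost surely. By uniform integrability, $\E\|\ell^k-\ell\|_\infty^2\to0$. We may therefore take the data to be i.i.d.\ points $\omega_i$ with law $Q$, and the log-likelihood to be $\ell^k$.

\medskip\noindent{\em Constant sample size.}
Let $n_k=n$, and pass to weak limits $\pi^k\to\pi$ and $\acute\pi^k\to\acute\pi$. The posteriors converge almost surely to the posteriors $\pi_n,\acute\pi_n$ built from $\ell$, so $\E\pi_n=\E\acute\pi_n$. It suffices to show that $\pi=\acute\pi$. Put $\lambda=\pi+\acute\pi$ and $f=d\acute\pi/d\lambda$, and let $\lambda_n$ be the normalized posterior of $\lambda$. Since $\acute\pi_n\propto f\lambda_n$ and $\pi_n\propto(1-f)\lambda_n$,
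\[
\acute\pi_n(f)-\pi_n(f)=\frac{\Var_{\lambda_n}(f)}{\lambda_n(f)\,\lambda_n(1-f)} .
\]
The left side has mean zero, and $\lambda_n$ is equivalent to $\lambda$. Hence $f$ is constant and $\pi=\acute\pi$.

\medskip\noindent{\em Growing sample size.}
Let $n=n_k\to\infty$. Pass to a subsequence along which $(\vartheta_k,\acute\vartheta_k)$ converges in law to a pair $(\vartheta,\acute\vartheta)$. The laws of $\vartheta_k$ and $\acute\vartheta_k$ are the mean posteriors, so $\vartheta$ and $\acute\vartheta$ have the same law. We must prove that $\vartheta=\acute\vartheta$ almost surely. The joint law of the pair is now fixed, and we may pass to further subsequences freely.

Absorbing the factor $\exp(n\E\ell^k_\theta)$ into both priors, we may assume that $\ell^k$ and $\ell$ are centered. Let $\Hs$ be the space of centered functions in $L^2(Q)$. The map $\theta\mapsto\ell_\theta\in\Hs$ is continuous by dominated convergence, and injective by Definition \ref{def_reg}(ii). We use it to identify $\Theta$ with a compact subset of $\Hs$. Let $\mathcal C$ be its closed convex hull, which is compact, and put $D:=\max_{y\in\mathcal C}\|y\|$.

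\medskip\noindent{\em Step 1: reduction to cell counts.}
Fix $\eta\in(0,1)$. Simple functions are dense in $L^2(Q;C(\Theta))$. So there is a finite partition of $\Omega$ into cells $\Omega_j$ of probabilities $q_j>0$ whose conditional expectation operator $\Pi$ satisfies $\E\|\ell-\Pi\ell\|_\infty^2<\eta^2$. It follows that
\begin{equation}\label{eq_part}
\|y-\Pi y\|\le\eta\quad\text{for }y\in\mathcal C,\qquad\E\|\ell^k-\Pi\ell\|_\infty^2\le\eta^2\quad\text{for large }k .
\end{equation}
Let $N_j$ be the number of sample points in $\Omega_j$, and put
\[
Z_k:=\sum_j\frac{N_j-nq_j}{\sqrt n\,q_j}\,\mathbf 1_{\Omega_j}\ \in\ \Hs_\eta:=\Pi\Hs .
\]
For $f\in\Hs_\eta$ we have $\langle Z_k,f\rangle=n^{-1/2}\sum_if(\omega_i)$. Thus $Z_k$ converges in law to a standard Gaussian vector $Z$ of the finite dimensional space $\Hs_\eta$. Let $\Gamma_k$ be the set of possible values of $Z_k$. On bounded sets it is $O(n^{-1/2})$-dense in $\Hs_\eta$.

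We realize all the conditional laws given $Z_k$ on one space. Take independent $\omega_{j,i}$, $i\ge1$, with law $Q(\cdot\,|\,\Omega_j)$. For $z\in\Gamma_k$, with corresponding counts $N_j(z)$, put
\[
S^z:=\sum_j\sum_{i\le N_j(z)}\ell^k(\omega_{j,i}),\qquad\Phi(z):=n^{-1/2}\log\int e^{S^z}d\pi^k,\qquad\pi^z\propto e^{S^z}\pi^k .
\]
The posterior is symmetric in the data, so the law of $\pi^z$ is its conditional law given $Z_k=z$. Replacing one point $\omega$ by $\omega'$ changes $\Phi(z)$ by at most $n^{-1/2}\|\ell^k(\omega)-\ell^k(\omega')\|_\infty$. Since $\Pi\ell$ is constant on cells, the Efron--Stein inequality \cite[Thm.~3.1]{BLM} gives
\begin{equation}\label{eq_ES}
\Var\Phi(z)\le\frac2n\sum_jN_j(z)\,\E\bigl[\|\ell^k-\Pi\ell\|_\infty^2\,\big|\,\Omega_j\bigr]\le2\eta^2\max_j\frac{N_j(z)}{nq_j}\le4\eta^2
\end{equation}
for $z$ in a bounded set and $k$ large.

\medskip\noindent{\em Step 2: convexity.}
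For $h\in\Hs_\eta$ define
\[
\Psi_z(h):=n^{-1/2}\log\int e^{\sqrt n\langle h,\theta\rangle}\,\pi^z(d\theta).
\]
This function is convex, vanishes at $0$, and has gradient in $\Pi\mathcal C$. For $z,z'\in\Gamma_k$,
\[
n^{-1/2}\sum_j\bigl(N_j(z')-N_j(z)\bigr)\,\E[\ell_\theta\,|\,\Omega_j]=\langle z'-z,\theta\rangle .
\]
Hence $n^{-1/2}(S^{z'}-S^z)(\theta)=\langle z'-z,\theta\rangle+U(\theta)$, where $\sqrt n\,U$ is a sum of terms $\pm\bigl(\ell^k(\omega_{j,i})-\E[\ell\,|\,\Omega_j]\bigr)$ whose sign depends only on $j$. For bounded $z,z'$ there are $O(\sqrt n)$ terms. The convergence $\ell^k\to\ell$ in $L^1$ and the $L^1$ law of large numbers in the separable Banach space $C(\Theta)$ therefore give $\E\|U\|_\infty\to0$. Consequently
\begin{equation}\label{eq_incr}
\E\bigl|\Phi(z')-\Phi(z)-\Psi_z(z'-z)\bigr|\le\E\|U\|_\infty\to0,
\end{equation}
uniformly for $z,z'\in\Gamma_k$ in bounded sets.

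Choose $z_k\in\Gamma_k$ with $z_k\to0$. Along a subsequence, $\E\Psi_{z_k}$ converges locally uniformly to a convex $D$-Lipschitz function $\phi$ on $\Hs_\eta$, with $\nabla\phi\in\Pi\mathcal C$ almost everywhere. By \eqref{eq_incr}, $\E\Phi(z)-\E\Phi(z_k)=\phi(z)+o(1)$ uniformly on bounded sets. Now fix $h$, and take $z'\in\Gamma_k$ nearest to $z+h$. Applying \eqref{eq_incr} again, and \eqref{eq_ES} at $z$ and at $z'$, we get
\[
\E\bigl|\Psi_z(h)-\phi(z+h)+\phi(z)\bigr|\le4\eta+o(1),
\]
uniformly for bounded $z\in\Gamma_k$. Also $\int(\langle h,\theta\rangle-\Psi_z(h))_+\,d\pi^z\le n^{-1/2}$, because $t_+\le e^t$.

Pass to a subsequence along which $(Z_k,\vartheta_k,\acute\vartheta_k)$ converges in law to $(Z,\vartheta,\acute\vartheta)$. The integrand below is bounded and continuous in $(Z,\vartheta)$, and $(Z_k)$ is tight, so
\begin{equation}\label{eq_subgrad}
\E\bigl(\langle h,\vartheta\rangle-\phi(Z+h)+\phi(Z)\bigr)_+\le4\eta\qquad\text{for every }h\in\Hs_\eta .
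\end{equation}
The priors $\acute\pi^k$ give in the same way a function $\acute\phi$ that satisfies \eqref{eq_subgrad} with $\acute\vartheta$.

\medskip\noindent{\em Step 3: the draw is nearly a gradient.}
Let $e\in\Hs_\eta$ be a unit vector. Apply \eqref{eq_subgrad} with $h=\pm te$, and use Lemma \ref{lem_diff}(a). This gives $\E|\langle e,\vartheta-\nabla\phi(Z)\rangle|\le8\eta/t+Dt$. Taking $t=\sqrt\eta$ and using \eqref{eq_part}, we obtain
\begin{equation}\label{eq_coord}
\E|\langle e,\vartheta-\nabla\phi(Z)\rangle|\le(9+D)\sqrt\eta\qquad\text{for every unit vector }e\in\Hs .
\end{equation}
Given $\kappa>0$, choose a subspace of $\Hs$, of finite dimension $r(\kappa)$, that passes within $\kappa$ of every point of $\mathcal C$. It does not depend on $\eta$. Since $\vartheta\in\mathcal C$ and $\nabla\phi(Z)$ is within $\eta$ of $\mathcal C$, summing \eqref{eq_coord} over an orthonormal basis of this subspace gives
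\[
\E\|\vartheta-\nabla\phi(Z)\|\le\eta_1:=\inf_{\kappa>0}\bigl(2\kappa+\eta+r(\kappa)(9+D)\sqrt\eta\bigr).
\]
Here $\eta_1\to0$ as $\eta\to0$. The same bounds hold for $\acute\vartheta$ and $\acute\phi$.

\medskip\noindent{\em Step 4: conclusion.}
All these vectors have norm at most $D$, and $\vartheta,\acute\vartheta$ have the same law. Therefore
\[
W_2\bigl((\nabla\phi)_*\gamma,(\nabla\acute\phi)_*\gamma\bigr)\le\eta_2:=2\sqrt{2D\eta_1}.
\]
Theorem \ref{thm_pot} gives $\Var_\gamma(\phi-\acute\phi)^{1/2}\le\eta_2$, however large the dimension of $\Hs_\eta$ is. For small $\eta$, apply Lemma \ref{lem_diff}(b) with $t=\sqrt{\eta_2}$ in the direction of $\Pi e$, and combine it with \eqref{eq_coord}. For every unit vector $e\in\Hs$ we get
\[
\E|\langle e,\vartheta-\acute\vartheta\rangle|\le2(9+D)\sqrt\eta+(2D+3)\sqrt{\eta_2}.
\]
The left side does not depend on $\eta$, so it is zero. Hence $\vartheta=\acute\vartheta$ almost surely, which proves \eqref{eq_goal}. \qed

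\subsection{Proof of Corollary \ref{cor_main}}

By \eqref{eq_easy} and the Lipschitz property of the mean, robustness in probability implies robustness in law, which implies robustness in mean.

For the converse, Theorem \ref{thm_main}(a) handles the second condition in \eqref{eq_qr}. For the first, let $\iota(\theta):=\delta_\theta$, a $1$-Lipschitz map. If $\vartheta$ is drawn from $\pi_n$, then $\delta_\vartheta$ has law $\iota_*\E_\mu\pi_n$, and $d_{Pr}(\pi_n,\delta_\vartheta)^2\le\int d_\Theta(\theta,\vartheta)\,\pi_n(d\theta)$. By Theorem \ref{thm_main}(b) there are numbers $r_n\to0$ such that $d_{Pr^2}(\pi_*\mu^n,\iota_*\E_\mu\pi_n)\le r_n$ for all $\pi$ and all $\mu$ in the regular set. Hence
\[
d_{Pr^2}(\acute\pi_*\mu^n,\acute\pi_*\acute\mu^n)\le d_{Pr}(\E_\mu\acute\pi_n,\E_{\acute\mu}\acute\pi_n)+2r_n ,
\]
and the assertion follows. \qed

\subsection{Proof of Theorem \ref{thm_rate}(a)}

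After a translation, $\Theta$ lies in the ball $B_D$ of radius $D$ about the origin, where $D$ is its diameter. Constants $C$ depend only on $d$ and $D$. Put $\eps:=n^{-1/2}$ and $Z:=\sqrt n(\bar x-\theta^*)$, which has law $\gamma$. For a finite nonzero measure $\sigma$ on $B_D$ define
\[
\phi_\sigma(z):=\eps\log\int e^{\langle\theta,z\rangle/\eps}\sigma(d\theta),\qquad\sigma_z(d\theta):=e^{(\langle\theta,z\rangle-\phi_\sigma(z))/\eps}\sigma(d\theta).
\]
Then $\pi_n=\sigma_Z$ for $\sigma=e^{n\langle\theta,\theta^*\rangle-n|\theta|^2/2}\pi$. The function $\phi_\sigma$ is convex and $D$-Lipschitz. The mean of $\sigma_z$ is $m_\sigma(z)=\nabla\phi_\sigma(z)$, and the trace of its covariance is $V_\sigma(z)=\eps\Delta\phi_\sigma(z)$. Gaussian integration by parts gives
\begin{equation}\label{eq_V}
\E V_\sigma(Z)=\eps\,\E\langle Z,m_\sigma(Z)\rangle\le C\eps .
\end{equation}
We write $\alpha$ for Ky Fan distances between functions of $Z$. Let $\delta>0$ be small, and put
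\[
a:=\delta^{1/4},\qquad\Lambda:=\log(1/\delta).
\]

We first record a concentration bound. Take the difference quotients $\partial_e^\pm$ of Lemma \ref{lem_diff} with step $t=a^2$. Let $G_\sigma$ be the set where $\partial_e^+\phi_\sigma-\partial_e^-\phi_\sigma\le a$ for every coordinate vector $e$. By that lemma and Markov's inequality, $\gamma(G_\sigma^c)\le Ca$. Since $\int e^{\pm t\langle\theta,e\rangle/\eps}d\sigma_z=e^{\pm t\,\partial_e^\pm\phi_\sigma(z)/\eps}$, the exponential Markov inequality gives
\begin{equation}\label{eq_box}
\sigma_z\bigl(|\theta-m_\sigma(z)|_\infty>a+\eps s/a^2\bigr)\le2d\,e^{-s},\qquad z\in G_\sigma,\ s\ge0 .
\end{equation}
Taking $s=\Lambda$, we find that
\begin{equation}\label{eq_means}
\alpha(\sigma_Z,\sigma'_Z)\le\alpha\bigl(m_\sigma(Z),m_{\sigma'}(Z)\bigr)+Ca\Lambda\qquad\text{if }\eps\le a^3 .
\end{equation}

A small Prokhorov perturbation moves a little mass arbitrarily far, and the remaining mass a little. The next two lemmas treat these operations separately.

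\begin{lem}\label{lem_tv}
If $\sigma,\sigma'$ have the same finite support and $d_{tv}(\E\sigma_Z,\E\sigma'_Z)\le5\delta$, then $\alpha(\sigma_Z,\sigma'_Z)\le Ca\Lambda$.
\end{lem}

\begin{proof}
Put $g:=\log(d\sigma'/d\sigma)$ and $u:=(\phi_{\sigma'}-\phi_\sigma)/\eps$, so that $d\sigma'_z/d\sigma_z=e^{g-u(z)}$. Multiplying $\sigma'$ by a constant, we may assume that $0$ is a median of $u(Z)$. The density is increasing in $g$, so
\[
\Delta_z(s):=\sigma'_z(g>s)-\sigma_z(g>s)\ge0,
\]
and $\E\Delta_Z(s)\le5\delta$ for every $s$ by hypothesis. Let $\chi_T$ denote truncation to $[-T,T]$, and put
\[
J_T(z):=\int_{u(z)-T}^{u(z)+T}\Delta_z(s)\,ds=\int\chi_T(g-u(z))\,\bigl(e^{g-u(z)}-1\bigr)\,d\sigma_z .
\]
Both integrands are nonnegative. The first expression shows that, for $T,M>0$,
\begin{equation}\label{eq_J}
\E\bigl[J_T\,;\,|u|\le M\bigr]\le10(M+T)\delta .
\end{equation}

{\em Case $\eps\le a^3$.} The function $u$ is $2D/\eps$-Lipschitz. By Gaussian concentration, $\gamma(|u|>M)\le\delta$ for $M=C\sqrt\Lambda/\eps$. Take $T=a^3/\eps\ge1$. The second expression for $J_T$ gives $\sigma'_z(g-u(z)>T)\le2J_T(z)/T$. By \eqref{eq_J}, this quantity has expectation at most $Ca\sqrt\Lambda$ on $\{|u|\le M\}$. So, outside a set of $\gamma$-measure $Ca\sqrt\Lambda$, we have $z\in G_\sigma\cap G_{\sigma'}$ and
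\[
\sigma'_z(A)\le e^T\sigma_z(A)+\tfrac14\qquad\text{for all }A .
\]
For such $z$, apply \eqref{eq_box} to both measures with $s=T+\log(8d)$. The two cubes have radius at most $Ca$. The one centered at $m_\sigma(z)$ has $\sigma'_z$-mass at least $1/2$, and the one centered at $m_{\sigma'}(z)$ has $\sigma'_z$-mass at least $3/4$. They therefore intersect, so $|m_\sigma(z)-m_{\sigma'}(z)|\le Ca$. Now use \eqref{eq_means}.

{\em Case $\eps>a^3$.} Let $H(z)^2:=\int(e^{(g-u(z))/2}-1)^2d\sigma_z$ be the squared Hellinger distance. Then $d_{Pr}(\sigma_z,\sigma'_z)\le d_{tv}(\sigma_z,\sigma'_z)\le H(z)$. Since $(e^{s/2}-1)^2=\tanh(s/4)(e^s-1)$, we have $H^2\le J_1$. With $M=1/a$, \eqref{eq_J} gives
\begin{equation}\label{eq_H}
\E\bigl[H^2\,;\,|u|\le M\bigr]\le20a^3 .
\end{equation}
Hence $\gamma(H>a,\ |u|\le M)\le20a$, and it remains to prove that $\gamma(|u|>M)\le Ca$.

Apply the Cauchy--Schwarz inequality to $m_{\sigma'}-m_\sigma=\int(\theta-m_\sigma)\,d(\sigma'_z-\sigma_z)$, and then use $|m_{\sigma'}-m_\sigma|\le2DH$. This gives
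\[
\eps|\nabla u|=|m_{\sigma'}-m_\sigma|\le H\bigl(V_\sigma^{1/2}+V_{\sigma'}^{1/2}+|m_{\sigma'}-m_\sigma|\bigr)\le H\bigl(V_\sigma^{1/2}+V_{\sigma'}^{1/2}\bigr)+2DH^2 .
\]
The Gaussian Cheeger inequality states that $\E|f|\le C\,\E|\nabla f|$ for Lipschitz $f$ with median $0$. Applying it to $\chi_M(u)$, and using \eqref{eq_V} and \eqref{eq_H}, we obtain
\[
M\,\gamma(|u|>M)\le C\,\E\bigl[|\nabla u|\,;\,|u|\le M\bigr]\le C\bigl(\sqrt{a^3/\eps}+a^3/\eps\bigr)\le C .\qedhere
\]
\end{proof}

Choose $R$ with $1\le R\le C\sqrt\Lambda$ and $\gamma(B_R^c)\le\delta$. Let $\gamma_R$ be $\gamma$ conditioned on $B_R$, and let $\E_R$ denote expectation for $Z\sim\gamma_R$. Given positive weights $\rho_i$ of sum one and points $\theta_i\in B_D$, not necessarily distinct, Lemma \ref{lem_move} provides numbers $b_i$ such that the probabilities $p_i(z)\propto e^{\langle\theta_i,z\rangle/\eps+b_i}$ satisfy $\E_Rp_i=\rho_i$. We call $\sigma=\sum_ie^{b_i}\delta_{\theta_i}$ the measure {\em fitted} to $(\rho_i,\theta_i)$. It is unique up to a constant factor, and $\E_R\sigma_Z=\sum_i\rho_i\delta_{\theta_i}$.

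\begin{lem}\label{lem_winf}
If $\sigma$ and $\sigma'$ are fitted to $(\rho_i,\theta_i)$ and $(\rho_i,\theta'_i)$, and $|\theta_i-\theta'_i|\le3\delta$ for all $i$, then $\alpha(\sigma_Z,\sigma'_Z)\le Ca\Lambda^{3/2}$.
\end{lem}

\begin{proof}
Apply Lemma \ref{lem_move} with $y_i=\theta_i/\eps$, $v_i=(\theta'_i-\theta_i)/\eps$ and $q=\Lambda$, and then Markov's inequality. There are a number $c$ and a set $B$, with $\gamma(B)\le3\delta$, outside which
\[
|\phi_{\sigma'}-\phi_\sigma-c|\le C\Lambda^{3/2}\delta,\qquad\sum_i|p'_i-p_i|\le C\Lambda^{3/2}\delta/\eps .
\]
If $\eps>a^3$, the second bound gives $d_{Pr}(\sigma_z,\sigma'_z)\le3\delta+Ca\Lambda^{3/2}$ outside $B$.

Let $\eps\le a^3$. A translation by $a^2e$ changes $\gamma$ by at most $a^2$ in total variation. So, outside a set of $\gamma$-measure $Ca$, we have $z\in G_\sigma\cap G_{\sigma'}$, and neither $z$ nor any $z+a^2e$, with $e$ a coordinate vector, lies in $B$. Comparing forward difference quotients at such $z$ gives
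\[
|m_\sigma(z)-m_{\sigma'}(z)|_\infty\le2a+C\Lambda^{3/2}\delta/a^2\le Ca .
\]
Now use \eqref{eq_means}.
\end{proof}

We can now prove the theorem. Let $\sigma,\sigma'$ correspond to $\pi,\acute\pi$, and let $\beta<\delta$. For fixed $n$, weak convergence of priors implies convergence of the posteriors at every $z$, so both $\alpha_\mu$ and $\beta_\mu$ are continuous in the priors. We may therefore assume that $\sigma$ and $\sigma'$ have the same finite support $S$.

Since $d_{tv}(\gamma,\gamma_R)\le\delta$, we have $d_{Pr}(\E_R\sigma_Z,\E_R\sigma'_Z)<3\delta$. By Strassen's theorem these two measures have a coupling $\sum_i\rho_i\delta_{(\theta_i,\theta'_i)}$ that gives mass less than $3\delta$ to the pairs at distance more than $3\delta$. Mixing in a small multiple of a maximal coupling, we may assume that it charges $(\theta,\theta)$ for every $\theta\in S$. Put $\theta''_i:=\theta'_i$ if $|\theta_i-\theta'_i|\le3\delta$, and $\theta''_i:=\theta_i$ otherwise. Let $\sigma''$ be fitted to $(\rho_i,\theta''_i)$.

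Splitting each atom of $\sigma$ in proportion to the corresponding $\rho_i$ shows that $\sigma$ is fitted to $(\rho_i,\theta_i)$. So Lemma \ref{lem_winf} applies to $\sigma$ and $\sigma''$. Moreover $\sigma''$ has support $S$, and $d_{tv}(\E_R\sigma''_Z,\E_R\sigma'_Z)\le3\delta$. So Lemma \ref{lem_tv} applies to $\sigma''$ and $\sigma'$. Hence $\alpha(\sigma_Z,\sigma'_Z)\le Ca\Lambda^{3/2}$. Letting $\delta\downarrow\beta$ proves the bound for small $\beta$. For the remaining values it follows from $\alpha_\mu\le1$. \qed

\subsection{Proof of Theorem \ref{thm_rate}(b)}

Let $n=K^6$. For $j=0,\dots,K$ put
\[
\theta_j:=\bigl(j/K,\,(-1)^jK^{-4},\,0,\dots,0\bigr),\qquad\pi(\{\theta_j\})\propto\exp\bigl(n|\theta_j|^2/2-Kj^2/2\bigr).
\]
Let $\acute\pi$ be the reflection of $\pi$ in the second coordinate. By \eqref{eq_mirror}, $\acute\alpha_\mu\le2K^{-4}$. With $Z=\sqrt n\,\bar x$, the two posteriors give the index $j$ weights proportional to
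\[
\exp\Bigl(-\frac K2(j-KZ_1)^2\pm(-1)^j\frac{Z_2}K\Bigr).
\]
Consider the event that $1\le Z_2\le2$ and $|KZ_1-j-\frac12|\le1/K$ for some $0\le j<K$. Its probability is at least $c/K$. On it, both posteriors give total weight $O(Ke^{-K})$ to the indices other than $j$ and $j+1$. Their log-odds for $j+1$ against $j$ are
\[
K\bigl(KZ_1-j-\tfrac12\bigr)\mp2(-1)^jZ_2/K .
\]
For large $K$ these two numbers lie in $[-2,2]$ and differ by at least $4/K$. So the two weights of the index $j$ differ by at least $c/K$. Atoms with different indices are at least $1/K$ apart. Testing the definition of the Prokhorov metric on the heavier of the two atoms of index $j$ gives $d_{Pr}(\pi_n,\acute\pi_n)\ge c/K$ on the event. Hence $\alpha_\mu\ge c/K$, after decreasing $c$. \qed

\subsection{Proof of Theorem \ref{thm_fail}}

In both cases $\acute\pi^K$ is the reflection of $\pi^K$ in the last coordinate, and $\delta=K^{-1/2}$. The first two limits then follow from \eqref{eq_mirror}.

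(a) Let $w_1,\dots,w_{2K}\in\R^2$ be the consecutive vertices of a regular polygon with center $0$ and circumradius $K$. Let $\pi^K$ be uniform on the points $(w_j,(-1)^j\delta)$. These points have equal norms. Writing $\sqrt n\,\bar x=(Z',Z_3)$, which has law $\gamma$ for every $n$, the two posteriors have weights proportional to
\[
\exp\bigl(\sqrt n\,(\langle w_j,Z'\rangle\pm(-1)^j\delta Z_3)\bigr).
\]
The maxima of $\langle w_j,Z'\rangle$ over even and over odd $j$ both lie in $[(K-5/K)|Z'|,\,K|Z'|]$. On the event $2\delta|Z_3|>5|Z'|/K$, the two posteriors therefore concentrate on opposite parities as $n\to\infty$. Distinct vertices are more than $1$ apart, so $\liminf_n\alpha_\mu$ is at least the probability of this event. That probability tends to $1$ as $K\to\infty$.

(b) Under $\mu$, let the two coordinates be independent, the first standard Gaussian and the second symmetric stable with index in $(p,2)$. Then $\mu$ has a positive density, which gives Definition \ref{def_reg}(ii), and $\|\ell(x)\|_\infty\le C(1+|x|)$ has a finite $p$-th moment. Let $\pi^K$ be uniform on $\pm(1,\delta)$. If $S_1,S_2$ are the sums of the coordinates of the data, the two posterior log-odds for the first coordinate of $\theta$ being $+1$ are $2(S_1\pm\delta S_2)$. As $n\to\infty$, $S_1/\sqrt n$ is tight while $|S_2|/\sqrt n\to\infty$ in probability. The two posteriors therefore concentrate on atoms with opposite first coordinates, and $\alpha_\mu\to1$ for each $K$.

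Finally, $\pi^K\ne\acute\pi^K$ for each $K$, so a small bound on $d_{Pr}(\pi^K,\acute\pi^K)$ forces $K$ to be large. The three limits then give robustness in law and exclude robustness in probability. \qed

\section{Appendix}

\subsection{Difference quotients of convex functions}

\begin{lem}\label{lem_diff}
Let $\phi,\acute\phi$ be convex and $D$-Lipschitz on $\R^m$, let $e$ be a unit vector, and let $0<t\le1$. Put $\partial_e^\pm\phi(z):=\pm(\phi(z\pm te)-\phi(z))/t$. Then, under $\gamma$,
\begin{enumerate}
\item[(a)] $\partial_e^-\phi\le\langle e,\nabla\phi\rangle\le\partial_e^+\phi$ almost everywhere, and $\E(\partial_e^+\phi-\partial_e^-\phi)\le Dt$;
\item[(b)] $\E|\langle e,\nabla\phi-\nabla\acute\phi\rangle|\le2Dt+3\Var(\phi-\acute\phi)^{1/2}/t$.
\end{enumerate}
\end{lem}

\begin{proof}
The inequalities between derivatives follow from convexity. We have $\partial_e^-\phi(z)=\partial_e^+\phi(z-te)$ and $|\partial_e^+\phi|\le D$, and the Gaussian density differs from its translate by $te$ by at most $t$ in $L^1$. This proves (a).

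For (b), let $u$ be $\phi-\acute\phi$ minus its mean. By (a), the left side is at most $2Dt+\E|\partial_e^+u|$. By the Cauchy--Schwarz inequality, $\E|u(Z+te)|\le e^{t^2/2}\|u\|_{L^2(\gamma)}$. Hence $\E|\partial_e^+u|\le3\|u\|_{L^2(\gamma)}/t$.
\end{proof}

\subsection{Moving atoms at fixed mean weights}

The idea of moving atoms at fixed masses, and of controlling the centers of the cells through concavity of their masses, is adapted from the unregularized theory \cite{OpenAI,Ruan}. The obstacle problem in the last step is the divisible sandpile of Levine and Peres \cite{LP}. An obstacle problem plays a similar role for Riesz transforms in \cite{OSS}.

\begin{lem}\label{lem_move}
Let $R\ge1$, and let $Z$ have the law $\gamma_R$ of a standard Gaussian vector in $\R^d$ conditioned on $B_R$. Let $\rho_1,\dots,\rho_N>0$ have sum one, and let $y_i,v_i\in\R^d$ with $|v_i|\le\eta$. For each $s\in[0,1]$ there is $b(s)\in\R^N$, unique up to an additive constant, such that
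\[
F_s(z):=\log\sum_ie^{\langle y_i+sv_i,z\rangle+b_i(s)},\qquad p_i(s,z):=e^{\langle y_i+sv_i,z\rangle+b_i(s)-F_s(z)}
\]
satisfy $\E p_i(s,Z)=\rho_i$ for all $i$. Moreover there is a number $c$ such that, for $q\ge1$ and an absolute constant $C$,
\[
\|F_1-F_0-c\|_{L^q(\gamma_R)}+\Bigl\|\sum_i|p_i(1,\cdot)-p_i(0,\cdot)|\Bigr\|_{L^q(\gamma_R)}\le CqR\eta .
\]
\end{lem}

\begin{proof}
The equations $\E p_i=\rho_i$ describe the critical points of $b\mapsto\E F_s(Z)$ on the hyperplane $\sum_i\rho_ib_i=0$. This function is at least $\max_ib_i$ minus a constant, so it is coercive there. Its Hessian is the expected variance under $p(s,Z)$, which is positive definite there. Hence the solution exists and is unique, and it is smooth in $s$ by the implicit function theorem.

\medskip\noindent{\em Step 1: linearization.}
Fix $s$, and let $I$ have conditional law $p(s,Z)$ given $Z$. Put
\[
w:=\langle v_I,Z\rangle+\dot b_I,\qquad\bar w_i:=\E[w\,|\,I=i],
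\]
where the dot denotes $\partial_s$. Then $\dot F=\E[w|Z]$ and $\dot p_I/p_I=w-\E[w|Z]$. By Jensen's inequality and integration over $s$, it suffices to prove
\begin{equation}\label{eq_w}
\|w-\E w\|_{L^q}\le CqR\eta .
\end{equation}
For $g\in\R^N$ define
\[
r:=g_I-\E[g_I|Z],\qquad(Lg)_i:=\E[r\,|\,I=i],\qquad\xi_i:=\Cov(Z,r\,|\,I=i)\in\R^d .
\]
Since $\langle Lg,g'\rangle_\rho=\E\Cov(g_I,g'_I\,|\,Z)$, the operator $L$ is symmetric and nonnegative on $L^2(\rho)$, and its kernel consists of the constants. The weights $\rho_i$ do not depend on $s$, so $\E[rw]=\sum_ig_i\E\dot p_i=0$. Conditioning this identity on $I$ gives
\begin{equation}\label{eq_dual}
|\langle Lg,\bar w\rangle_\rho|=\Bigl|\sum_i\rho_i\langle v_i,\xi_i\rangle\Bigr|\le\eta\sum_i\rho_i|\xi_i| .
\end{equation}

\medskip\noindent{\em Step 2: an $L^2$ bound.}
Let $p_i^\tau(z)\propto e^{\tau g_i}p_i(s,z)$ be normalized over $i$. The function $\log p_i^\tau(z)$ is jointly concave in $(\tau,z)$. By Pr\'ekopa's theorem \cite{Prekopa} that marginals of log-concave functions are log-concave,
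\[
G_i(\tau,h):=\log\int_{B_R}p_i^\tau(z)\,e^{-|z-h|^2/2}\,dz
\]
is concave on $\R\times\R^d$. At the origin,
\[
\partial_\tau G_i=(Lg)_i,\qquad\partial_\tau\nabla_hG_i=\xi_i,\qquad-\nabla_h^2G_i=\Id-\Cov(Z\,|\,I=i)\preceq\Id .
\]
Concavity therefore gives $|\xi_i|^2\le-\partial_\tau^2G_i$. The sum $\sum_ie^{G_i(\tau,0)}$ does not depend on $\tau$, and differentiating it twice gives $-\sum_i\rho_i\partial_\tau^2G_i=\|Lg\|_\rho^2$. Hence
\begin{equation}\label{eq_xi}
\sum_i\rho_i|\xi_i|^2\le\|Lg\|_\rho^2 .
\end{equation}

\medskip\noindent{\em Step 3: halving the height of a density.}
Let $\lambda>1$, and let $f\le2\lambda$ be a probability density with respect to $\rho$. Minimize
\[
\tfrac12\langle Lg,g\rangle_\rho-\langle f-\lambda,g\rangle_\rho
\]
over $g\ge0$. A minimizer exists: the first term is positive definite modulo constants, and adding a constant $\kappa$ to $g$ increases the functional by $(\lambda-1)\kappa$.

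Put $f':=f-Lg$ and $S:=\{i:g_i>0\}$. The optimality conditions say that $f'\le\lambda$, with equality on $S$. For $i\notin S$ we have $r\le0$ on $\{I=i\}$. This gives $f'_i\ge f_i\ge0$, and also
\[
|\xi_i|\le2R\,|(Lg)_i|\le2Rf'_i .
\]
Thus $f'$ is a probability density, $\rho(S)\le1/\lambda$, and $\|Lg\|_\rho^2\le\|f\|_\rho^2+\|f'\|_\rho^2\le3\lambda$. On $S$, the Cauchy--Schwarz inequality and \eqref{eq_xi} give $\sum_{i\in S}\rho_i|\xi_i|\le\sqrt3$. By \eqref{eq_dual},
\[
|\langle f-f',\bar w\rangle_\rho|\le(\sqrt3+2R)\eta\le4R\eta .
\]

Now let $k\ge1$ be an integer and $f\le2^k$ a density. Apply this step with $\lambda=2^{k-1}\lambda_0,\dots,2\lambda_0,\lambda_0$, and let $\lambda_0\downarrow1$. The last density tends to $1$, so
\[
|\langle f,\bar w\rangle_\rho-\E w|\le4R\eta k .
\]
Taking $f$ to be a normalized indicator shows that each of the sets $\{i:\pm(\bar w_i-\E w)>4R\eta k\}$ has $\rho$-measure less than $2^{-k}$. Since $|w-\bar w_I|\le2R\eta$, this tail bound implies \eqref{eq_w}.
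\end{proof}

\begin{thebibliography}{99}

\bibitem{Berk} R.~H. Berk. Limiting behavior of posterior distributions when the model is incorrect. {\em Ann. Math. Statist.} 37 (1966).

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. {\em Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{Brenier} Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. {\em Comm. Pure Appl. Math.} 44 (1991).

\bibitem{CCGT} A.~Chiarini, G.~Conforti, G.~Greco and L.~Tamanini. A semiconcavity approach to stability of entropic plans and exponential convergence of Sinkhorn's algorithm. arXiv:2412.09235.

\bibitem{Csiszar} I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. {\em Ann. Probab.} 3 (1975).

\bibitem{Cuevas} A.~Cuevas. Qualitative robustness in abstract inference. {\em J. Statist. Plann. Inference} 18 (1988).

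\bibitem{DM} A.~Delalande and Q.~M\'erigot. Quantitative stability of optimal transport maps under variations of the target measure. {\em Duke Math. J.} 172 (2023).

\bibitem{DNP} V.~Divol, J.~Niles-Weed and A.-A. Pooladian. Tight stability bounds for entropic Brenier maps. arXiv:2404.02855.

\bibitem{Dudley} R.~M. Dudley. {\em Real Analysis and Probability}. Cambridge University Press, 2002.

\bibitem{EN} S.~Eckstein and M.~Nutz. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. arXiv:2110.06798.

\bibitem{GNB} P.~Ghosal, M.~Nutz and E.~Bernton. Stability of entropic optimal transport and Schr\"odinger bridges. arXiv:2106.03670.

\bibitem{Hampel} F.~R. Hampel. A general qualitative definition of robustness. {\em Ann. Math. Statist.} 42 (1971).

\bibitem{HM} V.~J. Hotz and R.~A. Miller. Conditional choice probabilities and the estimation of dynamic models. {\em Rev. Econom. Stud.} 60 (1993).

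\bibitem{HuM} J.~H. Huggins and J.~W. Miller. Reproducible model selection using bagged posteriors. {\em Bayesian Anal.} 18 (2023).

\bibitem{LM} C.~Letrouit and T.~Manole. Sharp stability of Brenier potentials and its link to Poincar\'e inequalities. arXiv:2610.37659.

\bibitem{LP} L.~Levine and Y.~Peres. Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. {\em Potential Anal.} 30 (2009).

\bibitem{McCann} R.~J. McCann. Existence and uniqueness of monotone measure-preserving maps. {\em Duke Math. J.} 80 (1995).

\bibitem{OpenAI} OpenAI. Sharp one-third stability of Brenier maps. Preprint, github.com/openai/math, 2026.

\bibitem{OSS} Ouyang, Spector and Stockdale. A dimension-free weak-type $(1,1)$ bound for the vector Riesz transform. Preprint, 2026.

\bibitem{OS} H.~Owhadi and C.~Scovel. Qualitative robustness in Bayesian inference. arXiv:1411.3984.

\bibitem{Prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. {\em Acta Sci. Math. (Szeged)} 34 (1973).

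\bibitem{Ruan} Y.~Ruan. Sharp potential and Brenier map $W_2$-stability for log-concave sources. arXiv:2610.39272.

\bibitem{WW} S.~Wang and X.~Wang. One-third H\"older stability of optimal transport maps from log-concave sources. arXiv:2611.05534.

\bibitem{YZ} Z.~Yang and T.~Zhu. Bayesian selection of misspecified models is overconfident and may cause spurious posterior probabilities for phylogenetic trees. {\em Proc. Natl. Acad. Sci. USA} 115 (2018).

\end{thebibliography}
\end{document}
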